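\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dist}{\operatorname{dist}}
\def\OPTiWinD{\texttt{OPTiWinD}}

\begin{document}
\begin{frontmatter}
\title{Online orienteering with time windows and delay\\ in convex territories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Orienteering Problem with Time Window and Delay (\OPTiWinD) of Demange, Ellison and Jouve, weighted requests appear online, at least $T$ time units apart, and a unit-speed vehicle has a time equal to the diameter of the territory to reach each of them. We study deterministic algorithms for small $T$, with no bound on the number of requests, when the territory is a fixed convex body of dimension $d\geq 2$. We show that the optimal competitive ratio decays polynomially with $T$, at a rate which depends on the shape of the territory. It is $\Theta(T^{(1-1/d^2)/2})$ in every convex polytope, hence $\Theta(T^{3/8})$ in every convex polygon, and $\Theta(\sqrt{T/\log(1/T)})$ in a ball. The rate of every convex body lies between these two. For every convex territory in the plane, we give geometric formulas which determine, within a factor $O(\log^3(1/T))$, both the optimal competitive ratio and the fraction of the total weight that can be guaranteed. In the plane, every exponent between $3/8$ and $1/2$ occurs for the competitive ratio.
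\end{abstract}
\end{frontmatter}

\section{Introduction and related work}

\subsection{Defining the problem}

Demange, Ellison and Jouve~\cite{DEJ} introduced \OPTiWinD{} as a model for dispatching a firefighting team. Fires are reported one by one. Each has a weight, and it remains controllable for the time that the team needs to cross the territory. Since each fire must be assessed, successive reports are at least $T$ apart. The team, represented by a vehicle, wants to reach as much weight as possible in time.

Without a delay, no deterministic algorithm can guarantee more than a fraction $1/n$ of the optimum on $n$ requests~\cite{DEJ}. The basic question is therefore how much the delay is worth. Its analysis in~\cite{DEJ} is centred on the segment, and the results which extend to other spaces concern delays that are either comparable to the diameter or exponentially small in $n$. The motivating situation is not covered: the territory is two-dimensional, the delay is a small fraction of the crossing time, and there are many requests.

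We treat this situation for deterministic algorithms in convex territories. The answer is not determined by the dimension. As $T\to0$, the optimal competitive ratio is of order $T^{3/8}$ in a square and of order $\sqrt{T/\log(1/T)}$ in a disc. We prove that polytopes and balls are the two extreme cases in every dimension $d\geq2$, and we determine the ratio of every planar convex territory up to a polylogarithmic factor.

The mechanism is as follows. To collect many requests near one end of the territory, the vehicle must stay there for some time. Meanwhile, it can only just reach the requests released at the other end, and it loses them almost as soon as they appear. So the time during which the vehicle can afford to collect at one end depends on what can be released at the other. The exponents come from balancing these two effects.

\subsection{Related work}

The closest work is~\cite{DEJ}. With the diameter normalised to $2$, it determines the optimal ratio on the segment for $T\geq 1$, and extends this to centred geodesic spaces. It also shows that the ratio is $1/n$ in every geodesic space when $T<1/(2^{n-1}-2)$. For small $T$ and unbounded $n$, this gives the upper bound $O(1/\log(1/T))$. An example on a star shows there that the thresholds on $T$ depend on the space.

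The problem without delay was studied by Irani, Lu and Regan~\cite{ILR}, whose bounds are mostly expressed in terms of the diameter, and by Guti\'errez, Krumke, Megow and Vredeveld~\cite{GKMV} on the line and on uniform metrics. For unweighted requests with unit service times, Azar and Vardi~\cite{AV} obtain a constant ratio when the windows exceed $2+\e$ times the diameter, and rule it out below half the diameter. They observe that the answer in between depends on the space. Chawla and Christou~\cite{CC} give a negative result on worst-case graphs for windows no longer than the diameter, and circumvent it with predictions. We know of no earlier work which determines the dependence on the delay, as $T\to0$, in a territory of dimension at least $2$.

We borrow several ideas. Our algorithm abandons a plan only for one of twice the weight, as in Woeginger's algorithm for interval scheduling~\cite{W}. It travels along paths which satisfy a double cone condition, as in the theory of uniform domains~\cite{MS}. We use Few's bound on the shortest path through $n$ points~\cite{F}. For the logarithm in the case of the ball, we adapt the adversary of~\cite{DEJ}, which releases requests at geometrically decreasing intervals while the vehicle approaches an end of the segment. Finally, nearly diametral pairs of points have been studied for their own sake by Steinerberger~\cite{S}, Korsky~\cite{K}, and Dam\'asdi and Ploscaru~\cite{DP}. The elementary estimate used in Corollary~\ref{cor:perf} is closely related to their results.

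\section{Preliminaries}

\subsection{Convex territories}

A \emph{territory} is a compact convex set $X\subset\R^d$, $d\geq2$, with non-empty interior and diameter $2$. All paths lie in $X$ and are parametrised by arc length. We write $u\lesssim v$ or $u=O(v)$ if $u\leq Cv$ for a constant $C$ depending only on $X$, and $u\asymp v$ if $u\lesssim v\lesssim u$.

For $x,y\in X$ and $s>0$, we define the \emph{slack}, the \emph{far set} and the \emph{depth} by
\[
\sigma(x,y)=2-|x-y|,\quad F(x,s)=\{y\in X:\sigma(x,y)\leq s\},\quad h(x)=\min_{y\in X}\sigma(x,y).
\]
If $y\in F(x,s)$, then both $x$ and $y$ have depth at most $s$. For $q=(1-\theta)x+\theta y$ with $0\leq\theta\leq1$, and for any $z$, we have the identity
\begin{equation}\label{eq:stewart}
|q-z|^2=(1-\theta)|x-z|^2+\theta|y-z|^2-\theta(1-\theta)|x-y|^2 .
\end{equation}

\begin{lemma}\label{lem:depth}
The depth is concave and $1$-Lipschitz, and $h(x)\geq\dist(x,\partial X)$. With $q$ as above, $h(q)\geq\theta(1-\theta)|x-y|^2/4$.
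\end{lemma}

\begin{proof}
The depth is a minimum of concave $1$-Lipschitz functions. If the ball $B(x,r)$ lies in $X$, then $|x-y|+r\leq2$ for all $y\in X$, so $h(x)\geq r$. For $z\in X$ we have $2-|q-z|\geq(4-|q-z|^2)/4$, and \eqref{eq:stewart} gives the last claim.
\end{proof}

We will also use three standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item For $x\in X$ and $r\leq3$, the volume of $X\cap B(x,r)$ is $\gtrsim r^d$. This follows by shrinking $X$ towards $x$.
\item If $d=2$, then $\partial X$ has length at most $2\pi$. By Lemma~\ref{lem:depth}, the points of depth at most $r$ have area $O(r)$.
\item Any $n$ points in a ball of radius $r$ can be joined by a polygonal path, with these points as vertices, of length $O(rn^{1-1/d})$~\cite{F}. Hence, by the Cauchy--Schwarz inequality, $n$ points in $m$ two-dimensional discs of radius $r$ can be covered by closed paths, one through the centre of each disc, of total length $O(r\sqrt{mn})$.
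\end{enumerate}

\subsection{Definitions and notations}

An instance is a finite set of requests $(y,[t,t+2],\delta)$, with location $y\in X$, release time $t\geq0$ and weight $\delta>0$. Any two release times differ by at least $T$. The vehicle starts at time $0$ from a given point, which may be anywhere in $X$, and moves at speed at most $1$. Its position at time $t$ is $p(t)$. It serves a request at its first visit to $y$ during $[t,t+2]$.

An online algorithm knows $X$ and $T$, and learns of each request at its release time. All algorithms are deterministic, and we place no limit on their running time. Throughout the paper,
\[
0<T\leq\tfrac12,\qquad L=\log_2(1/T),\qquad \alpha=1-\tfrac1d .
\]
A \emph{scale} is a number $s=2^jT\leq3$, where $j\geq0$ is an integer. There are at most $L+3$ scales, and a sum $\sum_s$ is always over the scales.

\subsection{Performance and competitive ratio}

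As in~\cite{DEJ}, the \emph{performance} of an algorithm is the infimum, over all non-empty instances, of the weight it serves divided by the total weight. Its \emph{competitive ratio} is the infimum of the weight it serves divided by the weight served by an optimal offline itinerary. We denote the suprema of these quantities over all online algorithms by $\lambda=\lambda(X,T)$ and $\gamma=\gamma(X,T)$. Thus $\lambda\leq\gamma\leq1$.

Since algorithms are deterministic, an upper bound may be proved with an adversary who reacts to the movements of the vehicle. The following lemma bounds the offline optimum in such proofs.

\begin{lemma}\label{lem:patrol}
If requests of total weight $W$ are released at time $2$ or later and lie on a path of length at most $\ell$, where $\ell\geq1$, then an offline itinerary serves a weight of at least $W/\lceil\ell\rceil$.
\end{lemma}

\begin{proof}
Some subpath of length at most $1$ carries a weight of at least $W/\lceil\ell\rceil$. Reach it by time $2$ and then go back and forth along it. Each of its points is visited in every later window of length $2$.
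\end{proof}

\begin{remark}
Our adversaries release $O(1/T)$ requests. So all our results also hold for the quantities $\lambda^{\mathcal I_{n,T}}$ and $\gamma^{\mathcal I_{n,T}}$ of~\cite{DEJ}, which refer to instances with at most $n$ requests, as soon as $n\geq C/T$ for a suitable constant $C$.
\end{remark}

\subsection{Summary of results}

In the plane, the answer depends on how many points have a large far set.

\begin{definition}\label{def:triple}
Let $d=2$. A triple $(s,a,b)$ of positive real numbers is \emph{admissible} if $s\geq T$, $b\leq s^3/T$ and
\[
\area\{x\in X:\area F(x,s)\geq b\}\geq a .
\]
It is \emph{short} if, in addition, $a\leq T$ and $b\leq T/s$. We set
\[
\Lambda=\inf_{\text{admissible}}\Big(\frac{T^2s^3}{ab}\Big)^{1/4},\qquad
\Gamma=\inf_{\text{short}}\Big(\frac{T^2s^3}{ab}\Big)^{1/4}.
\]
\end{definition}

The adversary can release $1/T$ requests in unit time, and $s/T$ requests in time $s$. Visiting these, when they are spread over areas $a$ and $b$ respectively, takes lengths of about $\sqrt{a/T}$ and $\sqrt{bs/T}$. The quantity being minimised is $s$ divided by the geometric mean of these lengths. A triple is short when both lengths are at most $1$.

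Our results are the following.
\begin{itemize}
\item In every territory of dimension $d\geq2$ (Theorems~\ref{thm:universal} and~\ref{thm:upper}),
\[
\sqrt{T/L}\;\lesssim\;\gamma\;\lesssim\;T^{(1-1/d^2)/2}.
\]
The constant in the first inequality depends neither on $X$ nor on $d$.
\item Every polytope attains the upper bound: $\gamma\asymp T^{(1-1/d^2)/2}$. Its optimal performance is $\lambda\asymp T^{1-1/d}$ (Theorem~\ref{thm:polytope}).
\item The ball attains the lower bound: $\gamma\asymp\sqrt{T/L}$ (Theorem~\ref{thm:ball}).
\item In every planar territory (Theorem~\ref{thm:plane}),
\[
\Lambda/L^3\lesssim\lambda\lesssim\Lambda\qquad\text{and}\qquad\Gamma/L^3\lesssim\gamma\lesssim\Gamma .
\]
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Territory & Performance & Competitive Ratio\\
\hline
Convex polygon & $T^{1/2}$ & $T^{3/8}$\\
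\hline
$|x_1|+|4x_2|^p\leq1$, \ $1\leq p\leq2$ & $T^{1/2}$ (*) & $T^{3p/(4p+4)}$ (*)\\
\hline
Disc & $T^{7/12}$ (*) & $\sqrt{T/L}$\\
\hline
Any convex territory & $\Lambda$ (*) & $\Gamma$ (*)\\
\hline
\end{tabular}
\caption{Optimal performances and competitive ratios in the plane. Entries marked (*) hold within a factor $O(L^3)$, and the others within a constant factor.}\label{tab:plane}
\end{table}

Table~\ref{tab:plane} collects the planar results. Sections~\ref{sec:alg} and~\ref{sec:adv} describe the algorithm and the adversary. We apply them to polytopes in Section~\ref{sec:polytope}, to round territories in Section~\ref{sec:ball}, and to all planar territories in Section~\ref{sec:plane}.

\section{An Algorithm for \OPTiWinD{} in Convex Territories}\label{sec:alg}

In this section, we reduce the design of an algorithm to a static covering problem. We first show that the vehicle can cross the territory while spending little time at small depth.

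\begin{lemma}\label{lem:transfer}
For all $x,y\in X$ there is a path from $x$ to $y$, called the \emph{transfer}, of length at most $2-\sigma(x,y)/2$, on which a point at arc length $\tau$ from the nearer end has depth at least $\tau/36$.
\end{lemma}

\begin{proof}
Let $\ell=|x-y|$, let $q$ be the midpoint of $[x,y]$, and let $o$ be the midpoint of a diameter. By Lemma~\ref{lem:depth}, $h(q)\geq\ell^2/16$ and $h(o)\geq1/4$. Put $\theta=(2-\ell)/8\leq1/4$ and $m=(1-\theta)q+\theta o$. The transfer follows the segments $[x,m]$ and $[m,y]$. Since $|m-q|\leq2\theta$, its length is at most $\ell+4\theta=2-\sigma(x,y)/2$. By concavity,
\[
h(m)\geq\frac{3\ell^2}{64}+\frac{2-\ell}{32}\geq\frac1{18}.
\]
Each segment has length at most $2$, so concavity along the segments gives the bound on the depth.
\end{proof}

The algorithm depends on a family $\mathcal S$ of paths, called \emph{sweeps}, which contains all one-point paths and is closed under taking subpaths. A \emph{route} from $x$ consists of the transfer from $x$ to the first point of a sweep, followed by that sweep, at unit speed. A set of released requests is \emph{available} at time $t$ if some route started from $p(t)$ at time $t$ visits each of them within its window. By Lemma~\ref{lem:transfer}, a single request is available at its release time.

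The algorithm $SW(\mathcal S)$ is the following.
\begin{enumerate}[label=(\alph*)]
\item If a request is released while the vehicle is idle, take it as the \emph{target} and start a route which serves it.
\item Suppose that a request is released while the vehicle follows a route whose target has weight $V$. Find a heaviest available set among the requests released strictly after the start of this route. If its weight exceeds $2V$, abandon the route, take this set as the target, and start a route which serves it.
\item When a route is completed, become idle.
\end{enumerate}

\begin{definition}
A \emph{cover bound} for $\mathcal S$ is a function $N(x,s)\geq0$, Borel in $x$, such that for every $x\in X$ and every scale $s$, any set of at most $s/T$ points of $F(x,3s)$ can be covered by at most $N(x,s)$ sweeps of length at most $s$. For a \emph{restricted cover bound}, this is required only of sets which lie on a path of length at most $3$.
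\end{definition}

\begin{prop}\label{prop:alg}
Let $N$ be a cover bound (resp.\ a restricted cover bound) for $\mathcal S$, and let
\[
A=\sum_s\sup_{x\in X}N(x,s),\qquad
B=\sup_{\pi\in\mathcal S}\min\Big\{\frac{\len\pi}{T},\ \sum_s\frac1s\int_\pi N(\cdot,s)\Big\}.
\]
Then the performance (resp.\ the competitive ratio) of $SW(\mathcal S)$ is at least $c/(A+B)$, where $c>0$ is an absolute constant.
\end{prop}

\begin{proof}
All constants in this proof are absolute. Note that $A\geq1$, because the ends of a diameter have non-empty far sets. Let $Q$ be the set of all requests (resp.\ of those served by an optimal offline itinerary). Fix a route, and consider the requests of $Q$ released while it is followed. We exclude its starting time and include the time at which it is abandoned, if any. We claim that these requests can be split into at most $M=O(A+B)$ groups, each of which is available at its last release time. In proving this, $p(t)$ denotes the position on the route as planned.

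We treat the transfer and the sweep separately. A request released at $y$ at time $t$ is given the scale $s$ such that
\[
s\leq T+\sigma(p(t),y)<2s .
\]
For each $s$, cut time into half-open intervals of length $s/16$. A \emph{batch} consists of the requests of scale $s$ released in one such interval. It has at most $s/T$ requests, and they lie in $F(x,3s)$ for every position $x$ on the route during that interval. In the restricted case, the offline itinerary visits them within a time $2+s/16\leq3$. So, for every such $x$, the batch splits into at most $16N(x,s)$ groups, each lying on a sweep of length at most $s/16$.

Each group is available at its last release time $t$. If $s=T$, it is a single request. If $s\geq2T$, its last request has slack at least $s/2$ from $p(t)$, so the first point of the sweep has slack at least $3s/8$. The route through this sweep then ends by time $t+2-3s/16+s/16$, whereas all windows of the group remain open until $t+2-s/16$.

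We now count the groups. A request of scale $s$ is released when $h(p(t))<2s$. During the transfer, this happens only within a time $72s$ of its ends. So the transfer has $O(1)$ batches of each scale, and $O(A)$ groups. During the sweep $\pi$, all but two of the relevant intervals of scale $s$ are contained in the duration of $\pi$. In each of these, choose $x$ so that $N(x,s)$ is at most its mean over the interval. This gives at most
\[
32A+256\sum_s\frac1s\int_\pi N(\cdot,s)
\]
groups. Alternatively, we may use at most $1+\len\pi/T$ singletons. This proves the claim.

A \emph{phase} is a sequence of routes which begins with rule (a) and ends with rule (c). Let its targets have weights $V_1,\dots,V_m$, so that $V_{j+1}>2V_j$. By rule (b), a group of the $j$-th route has weight at most $V_{j+1}$ if $j<m$, and at most $2V_m$ if $j=m$. So the requests of $Q$ released during the phase weigh at most
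\[
V_1+M(V_2+\dots+V_m+2V_m)\leq4MV_m .
\]
The last target is served, and the targets of different phases are disjoint. Summing over the phases completes the proof.
\end{proof}

\begin{theorem}\label{thm:universal}
There is an absolute constant $c>0$ such that $\gamma\geq c\sqrt{T/L}$ in every territory, in every dimension.
\end{theorem}

\begin{proof}
Let $\ell=\sqrt{TL}\leq1$, and let the sweeps be all paths of length at most $\ell$. A restricted cover bound is given by $N(x,s)=s/T$ for $s\leq\ell$, using one-point sweeps, and by $N(x,s)=4/\ell$ for $s>\ell$, cutting the given path into pieces. Then $A\leq2\ell/T+4(L+3)/\ell$ and $B\leq\ell/T$. Apply Proposition~\ref{prop:alg}.
\end{proof}

\section{A Strategy of the Adversary}\label{sec:adv}

In this section, we build an adversary who lets the vehicle collect requests but answers each small gain with new requests far away. The vehicle can use only a bounded number of these answers. The reason is that it must leave the region of small depth at once in order to serve a request of small slack.

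\begin{lemma}\label{lem:commit}
Suppose that the vehicle serves a request released at $y$ at time $t$, and that $\sigma(p(t),y)\leq\eta$, where $\eta>0$. Then $h(p(t+\tau))>\eta$ whenever $200\eta\leq\tau\leq1$.
\end{lemma}

\begin{proof}
Let $x=p(t)$, $z=p(t+\tau)$, $\theta=\tau/2$ and $q=(1-\theta)x+\theta y$. The request is served after time $t+1$, so $|x-z|\leq2\theta$ and $|y-z|\leq2(1-\theta)$. By \eqref{eq:stewart},
\[
|q-z|^2\leq\theta(1-\theta)(4-|x-y|^2)\leq2\tau\eta\leq\tau^2/100 .
\]
Since $|x-y|^2\geq2$, Lemma~\ref{lem:depth} gives $h(q)\geq\tau/8$. Hence $h(z)\geq\tau/40>\eta$.
\end{proof}

\begin{definition}
A finite non-empty set $P$ is \emph{$(s,f)$-spread} if every path of length at most $s$ contains at most $|P|/f$ of its points.
\end{definition}

Every finite non-empty set is $(s,1)$-spread, and the property is preserved when $f$ decreases.

\begin{lemma}\label{lem:spread}
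Let $Y\subset X$ lie in a $k$-dimensional affine subspace and have $k$-dimensional volume at least $v>0$. For all $n\geq1$ and $s>0$, it contains an $(s,f)$-spread set of $n$ points with $f\asymp\min\{n,\ v^{1/k}n^{1-1/k}/s\}$.
\end{lemma}

\begin{proof}
Choose $\e\asymp(v/n)^{1/k}$ so that $n$ balls of dimension $k$ and radius $\e$ have total volume $v$. We can pick $n$ points of $Y$ greedily, at mutual distances at least $\e$. A path of length $s$ contains at most $1+s/\e$ of them.
\end{proof}

Fix a real number $s\in[T,6]$ and a finite set $P_0\subset X$. Suppose that for each $x\in P_0$ we are given an $(s,f_1)$-spread set $P(x)\subset F(x,s)$ of at most $s/T$ points. The adversary uses the following rules.
\begin{enumerate}[label=(\alph*)]
\item \emph{Primary} requests are released at points of $P_0$, at even multiples of $T$, in a way to be specified.
\item Time is cut into half-open \emph{rounds} of length $2s$. A round is \emph{active} if the vehicle serves a primary request in it.
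\item After an active round, pick the location $x$ of one such request. During the next round, at odd multiples of $T$, release one request at each point of $P(x)$, all with the same weight. These requests form a \emph{reply}, whose weight is the sum of theirs.
\end{enumerate}
A round contains at least $\lfloor s/T\rfloor$ odd multiples of $T$, so rule (c) respects the delay.

\begin{lemma}\label{lem:reply}
Suppose that all services of primary requests take place in a time interval of length $4$, and that each reply has weight at most $w$. Then the vehicle serves a weight $O(w/f_1)$ in all the replies together.
\end{lemma}

\begin{proof}
When a request of the reply to $x$ is released, the vehicle is within $4s$ of $x$. So both the slack of the request and the depth of the vehicle are at most $5s$. By Lemma~\ref{lem:commit}, the release times of two served requests from replies differ either by less than $1000s$ or by more than $1$. All replies are released in a time interval of length $O(1)$. Hence the release times of their served requests are covered by $O(1)$ intervals of length $O(s)$, and these requests belong to $O(1)$ replies.

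A reply is released within a time $2s$, and each of its requests can be reached only in the last $5s$ time units of its window. So its served requests lie on a path of length at most $7s$, and weigh at most $7w/f_1$.
\end{proof}

\begin{prop}\label{prop:adv}
In the above setting, suppose that $P_0$ is $(s,f_0)$-spread and has at most $1/T$ points. Then $\lambda\lesssim(f_0f_1)^{-1/2}$. Suppose further that the union of $P_0$ with any $\lceil\sqrt{f_0/f_1}\,\rceil$ or fewer of the sets $P(x)$ lies on a path of length $O(1)$. Then $\gamma\lesssim(f_0f_1)^{-1/2}$.
\end{prop}

\begin{proof}
After time $2$, at consecutive even multiples of $T$, release one primary request of weight $1/|P_0|$ at each point of $P_0$. Their windows lie in an interval of length $4$. Let $u=\sqrt{f_1/f_0}$, and give the $j$-th reply the weight $u(1+u)^{j-1}$.

If there are $J$ active rounds, the total weight is $W=(1+u)^J\geq Ju$. The vehicle serves a primary weight of at most $2/f_0$ in each active round. By Lemma~\ref{lem:reply}, the total weight it serves is
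\[
\lesssim\frac J{f_0}+\frac{uW}{f_1}=\frac{Ju+W}{\sqrt{f_0f_1}}\leq\frac{2W}{\sqrt{f_0f_1}} .
\]
This proves the first claim. Let $k=\lceil1/u\rceil$. Since $(1+u)^k\geq2$, the primary requests and the last $\min\{J,k\}$ replies together weigh at least $W/2$. The second claim follows from Lemma~\ref{lem:patrol}.
\end{proof}

\begin{theorem}\label{thm:upper}
In every territory of dimension $d\geq2$, we have $\lambda\lesssim T^{1-1/d}$ and $\gamma\lesssim T^{(1-1/d^2)/2}$.
\end{theorem}

\begin{proof}
For the performance, take $s=2$, so that $F(x,s)=X$. Lemma~\ref{lem:spread} gives a $(2,f)$-spread set of $\lfloor1/T\rfloor$ points with $f\asymp T^{-\alpha}$. Use it as $P_0$ and as every $P(x)$ in Proposition~\ref{prop:adv}.

For the competitive ratio, let $s=T^\alpha$, and let $v,v'$ be the ends of a diameter. By (G1) and Lemma~\ref{lem:spread}, we can choose $P_0\subset B(v,s/2)$ with $\lfloor1/T\rfloor$ points and $f_0\asymp T^{-\alpha}$. Likewise, we can take every $P(x)$ to be the same set of $\lfloor s/T\rfloor$ points in $B(v',s/2)$, with $f_1\asymp(s/T)^\alpha=T^{-\alpha/d}$. By (G3), each of the two sets lies on a path of length $O(sT^{-\alpha})=O(1)$. Finally, $f_0f_1\asymp T^{-(1-1/d^2)}$.
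\end{proof}

\section{\OPTiWinD{} in Polytopes}\label{sec:polytope}

In this section, we show that Theorem~\ref{thm:upper} is tight for polytopes. The vehicle will use shorter sweeps when it is closer to a vertex.

\begin{theorem}\label{thm:polytope}
If the territory is a convex polytope of dimension $d\geq2$, then $\lambda\asymp T^{1-1/d}$ and $\gamma\asymp T^{(1-1/d^2)/2}$.
\end{theorem}

\begin{proof}
Only the lower bounds remain to be proved. Let $\mathcal V$ be the set of vertices. Any other point of $X$ is interior to a segment of $X$, so it has positive depth by Lemma~\ref{lem:depth}. Thus $h$ is bounded below by a positive constant outside any fixed neighbourhood of $\mathcal V$. Near a vertex, $X$ coincides with a cone, and $h$ is concave along its rays. It follows that $h(x)\gtrsim\dist(x,\mathcal V)$ on $X$.

For a scale $r$, the set $H_r=\{x\in X:T+h(x)\geq r\}$ is convex, and $H_T=X$. Fix $\theta\in(0,1]$. We call a path a sweep if, for some scale $r$, it lies in $H_r$ and has length at most $\theta r^{1/d}$.

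Consider at most $n=s/T$ points of $F(x,3s)$. If $T+h(x)>4s$ there are none, and we set $N(x,s)=0$. Otherwise, classify the points by their nearest vertex and by the scale $r$ such that $r\leq T+h<2r$. Only scales $r\leq4s$ occur. A class lies in a ball of radius $O(r)$. By (G3) and the convexity of $H_r$, it lies on a path in $H_r$ of length $O(\ell_r)$, where $\ell_r=rn^\alpha$. In the restricted case we may also shortcut the given path, so we can take $\ell_r=\min\{rn^\alpha,1\}$. Cutting these paths, we cover the points by
\begin{equation}\label{eq:poly}
\lesssim\sum_{r\leq4s}\Big(1+\frac{\ell_r}s\Big)+\frac1\theta\sum_{r\leq4s}\frac{\ell_r}{r^{1/d}}
\end{equation}
sweeps of length at most $s$. The first sum is $O(n^\alpha)$, and the second sum is $O(s^\alpha n^\alpha)$.

In both cases below we will obtain $N(x,s)\lesssim(s/T)^\alpha$. Only scales $s\geq r/4$ contribute along a sweep in $H_r$, so this implies
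\begin{equation}\label{eq:polyB}
B\lesssim\max_r\ \theta r^{1/d}\sum_{s\geq r/4}s^{-1/d}\,T^{-\alpha}\lesssim\theta T^{-\alpha}.
\end{equation}

\noindent\emph{Performance.} Take $\theta=1$. Then \eqref{eq:poly} is $O((s/T)^\alpha)$, so $A+B\lesssim T^{-\alpha}$. Proposition~\ref{prop:alg} gives $\lambda\gtrsim T^\alpha$.

\medskip
\noindent\emph{Competitive ratio.} Take $\theta=T^{\alpha^2/2}$, and let $R=\theta T^{-\alpha}=T^{-(1-1/d^2)/2}$. Since $\ell_r\leq1$, the first sum in \eqref{eq:poly} is also $O(L/s)$. The second sum is also $O(n^{\alpha/d})$, as it consists of two geometric series meeting at $r=n^{-\alpha}$. Hence the second term of \eqref{eq:poly} is
\[
\lesssim\frac{n^\alpha}\theta\min\{s^\alpha,n^{-\alpha^2}\}\leq\min\{n^\alpha,\ Rs^{\alpha/d}\}.
\]
Here we used that $s^\alpha\leq\theta$ if $s\leq\sqrt T$, that $n^{-\alpha^2}\leq\theta$ if $s\geq\sqrt T$, and that $n^{\alpha/d}/\theta=Rs^{\alpha/d}$. So there is a restricted cover bound with
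\[
N(x,s)\lesssim\min\{(s/T)^\alpha,\ L/s+Rs^{\alpha/d}\}.
\]
Splitting the scales at $T^{\alpha/(1+\alpha)}$ gives $A\lesssim LT^{-\alpha/(1+\alpha)}+R$. Since $0<\alpha<1$, we have $\alpha/(1+\alpha)<\alpha-\alpha^2/2$, so $A\lesssim R$. By \eqref{eq:polyB}, $B\lesssim R$. Proposition~\ref{prop:alg} gives $\gamma\gtrsim1/R$.
\end{proof}

\section{\OPTiWinD{} in Round Territories}\label{sec:ball}

In this section, we show that Theorem~\ref{thm:universal} has the right exponent for smooth territories and is tight for the ball. In proving the upper bounds we may assume that $T$ is small, since $\gamma\leq1$.

\begin{prop}\label{prop:smooth}
Suppose that each end of some diameter lies on a ball contained in $X$, as is the case when $\partial X$ is of class $C^2$. Then $\sqrt{T/L}\lesssim\gamma\lesssim\sqrt T$.
\end{prop}

\begin{proof}
Choose coordinates in which the ends are $(\pm1,0,\dots,0)$. Since $X$ lies in the slab $|x_1|\leq1$, the two balls are centred on the first axis. Let $s=T^{2/3}$. For a small constant $c$, the territory contains the two rectangles
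\[
1-s/2\leq\pm x_1\leq1-s/4,\qquad|x_2|\leq c\sqrt s
\]
of the first coordinate plane. Each has area $\asymp T$, and points of opposite rectangles have slack at most $s$. By Lemma~\ref{lem:spread}, we can choose $P_0$ in the first, with $\lfloor1/T\rfloor$ points and $f_0\asymp1/s$. We choose a common set $P(x)$ in the second, with $\lfloor s/T\rfloor$ points and $f_1\asymp s/T$.

Each rectangle is covered by a row of $O(s^{-1/2})$ discs of radius $s$. By (G3), both sets lie on a path of length $O(1+s^{3/4}T^{-1/2})=O(1)$. Proposition~\ref{prop:adv} gives $\gamma\lesssim\sqrt T$.
\end{proof}

In the ball, the adversary can release a large enough set of primary requests in a short time. It can therefore do so about $L$ times while the vehicle is still approaching.

\begin{theorem}\label{thm:ball}
If the territory is the unit ball of $\R^d$, $d\geq2$, then $\gamma\asymp\sqrt{T/L}$.
\end{theorem}

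\begin{proof}
The lower bound is Theorem~\ref{thm:universal}. For the upper bound, let $s=T^{2/3}$ and $\eta=T^{1/5}$, and define the caps $C^\pm=\{x\in X:\pm x_1\geq1-\eta\}$. All requests will lie in the first coordinate plane.

\medskip
\noindent\emph{Locations.} The set
\[
Y=\{(r\cos\phi,r\sin\phi):1-s/2\leq r\leq1,\ 0\leq\phi\leq T^{2/15}\}
\]
lies in $C^+$ and has area $\asymp T^{4/5}$. By Lemma~\ref{lem:spread}, it contains an $(s,f_0)$-spread set $P^+$ of $n=\lfloor\eta/(4T)\rfloor\asymp T^{-4/5}$ points, with $f_0\asymp1/s$. Let $P^-=-P^+$ and $P_0=P^+\cup P^-$.

For $x\in P_0$, the points of the unit circle within an angle $\sqrt s$ of $-x/|x|$ belong to $F(x,s)$, because $2\cos(\sqrt s/2)-s/2\geq2-s$. Let $P(x)$ consist of $\lfloor s/T\rfloor=\lfloor s^{-1/2}\rfloor$ equally spaced points of this arc. Their mutual distances are $\gtrsim s$, so $P(x)$ is $(s,f_1)$-spread with $f_1\asymp s/T$. Thus $f_0f_1\asymp1/T$.

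The set $Y$ is covered by $m=O(T^{2/15}/s)$ discs of radius $s$ centred on the circle, and $s\sqrt{mn}=O(1)$. By (G3), the circle and $P_0$ lie on a common path of length $O(1)$.

\medskip
\noindent\emph{Strategy.} To \emph{trigger a wave} in $C^\pm$ is to release one primary request of weight $1/n$ at each point of $P^\pm$, at the next $n$ even multiples of $T$. This takes a time less than $\eta$. Let $\e_j=4^{-j}$, and let $K\asymp L$ be the largest integer with $\e_K\geq2\eta$. Write $z(t)$ for the first coordinate of the vehicle. By symmetry, assume that $z(2)\geq0$.
\begin{enumerate}[label=(\alph*)]
\item At time $2$, trigger a wave in $C^-$.
\item The first \emph{approach} is on side $-$, and starts when $z$ next equals $-1+\e_1$. An approach on side $\pm$ ends when $\mp z$ reaches $1-\e_1$, and an approach on the other side starts at that time.
\item During an approach on side $\pm$, for each $1\leq j\leq K$, trigger a wave in $C^\mp$ when $\pm z$ first reaches $1-\e_j$.
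\item Once rule (c) has triggered $K$ waves in total, at a time $t^*$, trigger no more.
\item Answer every active round with a reply of weight $u=\sqrt{Kf_1/f_0}$.
\end{enumerate}
Successive triggers are more than $\eta$ apart, so the delay is respected.

\medskip
\noindent\emph{Analysis.} The vehicle serves nothing before $t^*$. Indeed, before the first approach it does not meet the initial wave. During an approach on side $\pm$ it is never in $C^\mp$, and it cannot enter $C^\pm$ without first passing all $K$ levels. If $t^*$ does not exist, the instance is finite and the ratio is $0$. So assume that it exists. All services of primary requests then take place in $[t^*,t^*+3]$.

Suppose that the wave triggered at level $j$ is followed by another wave in the same approach. Counted from its trigger, the time that the vehicle needs to reach its cap is at least
\[
(\e_j-\e_{j+1})+(2-\e_{j+1}-\eta)=2+2\e_{j+1}-\eta>2+\eta .
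\]
So this wave is entirely lost. A wave which is partly served must therefore be the initial wave or the last wave of its approach, and it must be triggered in $[t^*-3,t^*]$. A complete approach lasts at least $3/2$, so there are $O(1)$ such waves. Consequently the vehicle serves a primary weight $O(1/f_0)$ in each active round.

If there are $J$ active rounds, the total weight is at least $K+Ju$. By Lemma~\ref{lem:reply}, the vehicle serves a weight
\[
\lesssim\frac J{f_0}+\frac u{f_1}=\frac{Ju+K}{\sqrt{Kf_0f_1}}\asymp(K+Ju)\sqrt{T/L}.
\]
By Lemma~\ref{lem:patrol}, the offline optimum is at least a constant fraction of the total weight.
\end{proof}

\section{\OPTiWinD{} in Arbitrary Planar Convex Territories}\label{sec:plane}

In this section, $d=2$. We show that the adversary of Section~\ref{sec:adv} is nearly optimal in every territory. The algorithm will assign to each point a rate, which measures how fast the vehicle can be made to lose weight there. Its sweeps will be the paths along which this rate has integral at most $1$. To cover requests by such paths we need a weighted version of (G3), which is proved in the appendix.

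\begin{lemma}\label{lem:weighted}
Let $\psi\geq0$ be a Borel function on $X$ with $\psi\lesssim1/T$. Let $P\subset X$ be a set of $n\lesssim1/T$ points, of diameter $\Delta$, which lies on a path of length $\ell$. Then $P$ lies on a path $\pi$ with
\[
\len\pi\lesssim L\ell\qquad\text{and}\qquad\int_\pi\psi\lesssim1+L\Big(n\int_Y\psi^2\Big)^{1/2},
\]
where $Y$ is the set of points of $X$ within $2\Delta$ of $P$.
\end{lemma}

\begin{theorem}\label{thm:plane}
In every planar convex territory, with $\Lambda$ and $\Gamma$ as in Definition~\ref{def:triple},
\[
\Lambda/L^3\lesssim\lambda\lesssim\Lambda\qquad\text{and}\qquad\Gamma/L^3\lesssim\gamma\lesssim\Gamma .
\]
\end{theorem}

\begin{proof}
We first turn each admissible triple into a strategy of the adversary. We then use the absence of better triples to choose the sweeps.

\medskip
\noindent\textbf{1. The upper bounds.} Let $(s,a,b)$ be admissible. We may assume that $s\leq2$: replacing a larger $s$ by $2$ preserves admissibility and shortness, and lowers the value of the triple.

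We use the following rounding operation. Let $Z$ be a set of points of depth at most $s$, of area at least $v>0$. It meets at least $m=\lceil v/s^2\rceil$ cells of a square grid of side $s$. Pick a point of $Z$ in each of $m$ cells. Let $Z'$ be the part of $X$ covered by the discs of radius $\rho=\min\{s,\sqrt v\}$ centred at these points. The discs have bounded overlap and $m\rho^2\asymp v$, so $\area Z'\gtrsim v$ by (G1). Each centre is within $s$ of $\partial X$. By (G3), any $n$ points of $Z'$ can be visited by going round $\partial X$ with detours of total length
\begin{equation}\label{eq:detour}
\lesssim ms+\rho\sqrt{mn}\lesssim s+v/s+\sqrt{vn}.
\end{equation}

Apply this to $Z_0=\{x:\area F(x,s)\geq b\}$ with $v=a$. By (G2) we have $a\lesssim s$, so $\sqrt{a/T}/s\lesssim1/T$. Lemma~\ref{lem:spread} therefore gives a $(3s,f_0)$-spread set $P_0\subset Z_0'$ of $\lfloor1/T\rfloor$ points with
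\[
f_0\asymp\sqrt{a/T}\,/s .
\]
For $x\in P_0$, choose $x'\in Z_0$ within $s$ of $x$, and round $F(x',s)$ with $v=b$. The rounded set lies in $F(x,3s)$. Since $b\leq s^3/T$, it contains a $(3s,f_1)$-spread set $P(x)$ of $\lfloor s/T\rfloor$ points with
\[
f_1\asymp\max\big\{1,\sqrt{b/(sT)}\big\}.
\]
Thus $(f_0f_1)^{-1/2}\lesssim(T^2s^3/(ab))^{1/4}$. Proposition~\ref{prop:adv}, applied with $3s$, gives $\lambda\lesssim\Lambda$.

Now let the triple be short, so that $f_0,f_1\lesssim1/s$. By \eqref{eq:detour}, the detours for $P_0$ have length $O(1)$. Those for one set $P(x)$ have length $O(sf_1)$, because $b/s\leq\sqrt{bs/T}$. So the detours for $\lceil\sqrt{f_0/f_1}\,\rceil$ such sets have length $O(sf_1+s\sqrt{f_0f_1})=O(1)$. The second part of Proposition~\ref{prop:adv} gives $\gamma\lesssim\Gamma$.

\medskip
\noindent\textbf{2. A covering estimate.} For a scale $s$, let
\[
f(x,s)=\min\Big\{\frac sT,\ \Big(\frac{\area F(x,4s)}{sT}\Big)^{1/2}\Big\}.
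\]
Let $P$ be a non-empty set of at most $s/T$ points of $F(x,3s)$. Split it according to a grid of side $s$, and let $n_1,\dots,n_m$ be the sizes of the non-empty parts. For $y\in P$ we have $X\cap B(y,s)\subset F(x,4s)$. By (G1), $1\leq m\lesssim\area F(x,4s)/s^2$. Hence
\begin{equation}\label{eq:f}
\sum_i\sqrt{n_i}\leq\min\big\{s/T,\sqrt{ms/T}\big\}\lesssim f(x,s)
\qquad\text{and}\qquad f(x,s)\gtrsim\sqrt{s/T}.
\end{equation}
Let $\psi$ be as in Lemma~\ref{lem:weighted}. By (G3), the $i$-th part lies on a path of length $O(s\sqrt{n_i})$. Apply the lemma to each part, and cut the resulting paths into pieces of length at most $s$ along which $\psi$ has integral at most $1$. The sets $Y$ of the different parts have bounded overlap. By \eqref{eq:f} and the Cauchy--Schwarz inequality, the number of pieces is
\begin{equation}\label{eq:cover}
\lesssim Lf(x,s)+L\Big(\frac sT\int_X\psi^2\Big)^{1/2}.
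\end{equation}

In steps 3 and 4 we set $R=1/\Lambda$ and $R=1/\Gamma$ respectively. In each case we define a bounded function $\chi\geq0$, and take as sweeps the paths $\pi$ with $\int_\pi\chi\leq1$. We then show that
\begin{equation}\label{eq:goal}
N(x,s)=CL^2R\,\min\{1,\ s\chi(x)\}
\end{equation}
is a cover bound (resp.\ a restricted cover bound) for a suitable constant $C$. This gives $A+B\lesssim L^3R$, and the lower bounds follow from Proposition~\ref{prop:alg}.

\medskip
\noindent\textbf{3. The lower bound on the performance.} Let $R=1/\Lambda$. The triple $(2,\area X,\area X)$ is admissible, so $R^2T\gtrsim1$. For real $s\geq T$, define
\begin{equation}\label{eq:g}
g_s(x)=\frac1R\Big(\frac{b(x,s)}{s^3T}\Big)^{1/2},
\end{equation}
where $b(x,s)=\min\{\area F(x,s),s^3/T\}$. Then $g_s\leq1/(RT)$. If $\tau>0$ and the set $\{g_s\geq\tau\}$ has area $a>0$, then $(s,a,\tau^2R^2s^3T)$ is admissible. The definition of $\Lambda$ gives
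\begin{equation}\label{eq:weak}
\area\{g_s\geq\tau\}\leq R^2T/\tau^2 .
\end{equation}
Integrating over $1\leq\tau\leq1/(RT)$, we obtain $\int_Xg_s^2\lesssim LR^2T$.

Let $g$ be the maximum of $g_{4s}$ over all scales $s$, and let
\[
\chi=\psi=g+(T+h)^{-1/2}.
\]
By (G2), $\int_X(T+h)^{-1}\lesssim L$. Thus $\psi\lesssim1/T$ and $\int_X\psi^2\lesssim L^2R^2T$. By \eqref{eq:cover}, $P$ is covered by $O(Lf(x,s)+L^2R\sqrt s)$ sweeps of length at most $s$.

We have $f(x,s)\asymp sRg_{4s}(x)\leq sR\chi(x)$. By (G2), we also have $f(x,s)\lesssim T^{-1/2}\lesssim R$. Since $F(x,3s)$ is non-empty, $T+h(x)\leq4s$, and so $\sqrt s\lesssim\min\{1,s\chi(x)\}$. This proves \eqref{eq:goal}.

\medskip
\noindent\textbf{4. The lower bound on the competitive ratio.} Let $R=1/\Gamma$. A short triple satisfies $ab\leq s^3$, and $(2,cT,cT)$ is short for a small constant $c$. Hence $1\lesssim R\leq T^{-1/2}$. Define $g_s$ by \eqref{eq:g}, now with
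\[
b(x,s)=\min\{\area F(x,s),\ s^3/T,\ T/s\}.
\]
If $\{g_s\geq\tau\}$ has area $a>0$, then $(s,\min\{a,T\},\tau^2R^2s^3T)$ is short, so $\min\{a,T\}\leq R^2T/\tau^2$. For $\tau>R$ the right-hand side is less than $T$. So \eqref{eq:weak} holds for all $\tau>R$, and the integral of $g_s^2$ over $\{g_s>R\}$ is $O(LR^2T)$.

Let $g$ again be the maximum of $g_{4s}$ over all scales. Let $\psi=g$ where $g>R$ and $\psi=0$ elsewhere, and let $\chi=\psi+R$. Then
\[
g\leq\chi,\qquad\psi\lesssim1/T,\qquad\int_X\psi^2\lesssim L^2R^2T\leq L^2 .
\]
We may now assume that $P$ lies on a path of length at most $3$. Applying Lemma~\ref{lem:weighted} to the whole of $P$ and cutting the resulting path, we cover $P$ by
\begin{equation}\label{eq:global}
\lesssim L/s+LR+L^2R\sqrt s\lesssim L/s+L^2R
\end{equation}
sweeps of length at most $s$. If $s\geq1/R$, this is $O(L^2R)$ and $s\chi(x)\geq1$, so \eqref{eq:goal} holds.

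Suppose that $s<1/R$. Then \eqref{eq:global} is $O(L^2/s)$. Moreover, each piece counted in \eqref{eq:cover} is a union of at most two sweeps, and by \eqref{eq:f} there are $O(L^2f(x,s))$ pieces. So the number of sweeps needed is
\[
\lesssim L^2\min\{f(x,s),1/s\}\asymp L^2R\,s\,g_{4s}(x).
\]
Since $g_{4s}\leq\chi$, it remains to show that $sg_{4s}(x)\lesssim1$. For $x'\in X\cap B(x,s)$ we have $F(x,4s)\subset F(x',5s)$. So $g_{5s}\geq\tau$ on a set of area $\gtrsim s^2$, where $\tau=cg_{4s}(x)$ and $c>0$ is a constant. If $\tau\leq R$, then $s\tau<1$. Otherwise \eqref{eq:weak} gives $s^2\tau^2\lesssim R^2T\leq1$. This proves \eqref{eq:goal}, and the theorem.
\end{proof}

\begin{remark}
For the competitive ratio, a logarithmic gap in Theorem~\ref{thm:plane} cannot be avoided. We always have $\Gamma\geq\sqrt T$, whereas $\gamma\asymp\sqrt{T/L}$ in the disc.
\end{remark}

We end with two evaluations of the formulas. The first shows that, up to logarithms, the disc is also the worst planar territory for the performance.

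\begin{corollary}\label{cor:perf}
In every planar convex territory, $T^{7/12}/L^3\lesssim\lambda\lesssim T^{1/2}$. In the disc, $\lambda\lesssim T^{7/12}$.
\end{corollary}

\begin{proof}
The bound $\lambda\lesssim T^{1/2}$ is in Theorem~\ref{thm:upper}. We claim that the pairs $(x,y)\in X^2$ with $\sigma(x,y)\leq s$ have measure $O(s^{5/2})$. We may assume that $s\leq1$. The difference $w=y-x$ lies in an annulus of area $O(s)$. Fix $w$, and let $x,x'\in X\cap(X-w)$. Then $|w\pm(x-x')|\leq2$. So the component of $x-x'$ along $w$ is at most $s$ in absolute value, and $|x-x'|^2\leq4-|w|^2\leq4s$. Thus $X\cap(X-w)$ has area $O(s^{3/2})$, which proves the claim.

An admissible triple therefore has $ab\lesssim s^{5/2}$. It also has $a\lesssim s$ and $b\leq s^3/T$. Hence $ab/s^3\lesssim\min\{s^{-1/2},s/T\}\leq T^{-1/3}$, and $\Lambda\gtrsim T^{7/12}$.

In the disc, take $s=T^{2/3}$. If $x$ is within $s/2$ of the boundary, then $F(x,s)$ contains a cap of height $s/2$, whose area is $\asymp s^{3/2}=T$. So $(s,cs,cT)$ is admissible for a small constant $c$, and $\Lambda\lesssim T^{7/12}$.
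\end{proof}

\begin{corollary}\label{cor:p}
Let $1\leq p\leq2$ and $X=\{x\in\R^2:|x_1|+|4x_2|^p\leq1\}$. Then $\Lambda\asymp T^{1/2}$ and $\Gamma\asymp T^{3p/(4p+4)}$. In particular, for every $\beta\in[3/8,1/2]$ there is a planar convex territory in which $\gamma=T^{\beta+o(1)}$ as $T\to0$.
\end{corollary}

\begin{proof}
For $x\in X$ we have $16x_2^2\leq1-|x_1|$, so $|x|^2\leq1-\frac{15}{16}(1-|x_1|)$. Thus $X$ lies in the unit disc and has diameter $2$. A point of depth at most $s$ satisfies $|x|\geq1-s$, and hence $1-|x_1|\leq3s$. Let $\kappa=1+1/p\in[3/2,2]$. For $r\leq1$, the caps $\{x\in X:\pm x_1\geq1-r\}$ have area $\asymp r^\kappa$. So every admissible triple has $a,b\lesssim\min\{s^\kappa,1\}$, and $ab/s^3\lesssim1$. Together with the triple $(2,\area X,\area X)$, this gives $\Lambda\asymp T^{1/2}$.

For a short triple,
\[
ab/s^3\lesssim\min\{s^{2\kappa-3},Ts^{\kappa-3}\}\leq T^{2-3/\kappa}.
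\]
Conversely, points of the two opposite caps of height $s/2$ have slack at most $s$. Since $3/\kappa\leq2$, the triple $(T^{1/\kappa},cT,cT)$ is short for a small constant $c$. Hence $\Gamma\asymp T^{3/(4\kappa)}$.
\end{proof}

\section{Conclusion}

For deterministic algorithms in a convex territory of dimension at least $2$, the value of a small delay is governed by the nearly diametral pairs of points. Polytopes have the best competitive ratio and balls the worst, and we determined both up to constant factors. In the plane, we determined the performance and the competitive ratio of every convex territory up to a factor $O(\log^3(1/T))$.

We do not have a formula for every territory of dimension $d\geq3$. Our planar proof uses the fact that all points of small depth lie close to one curve of bounded length, and this fails in higher dimensions. The exact logarithmic factors in the plane, non-convex territories, and efficient implementations of the algorithm also remain open.

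\section*{Appendix}

Here we prove Lemma~\ref{lem:weighted}. The proof combines two standard tools, a hierarchy of nets and a length--area argument.

\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
We may assume that $n\geq2$, so that $0<\Delta\leq\ell$. Let $J=\lceil2L\rceil$, and let $r_j=2^{-j}\Delta$ for $0\leq j\leq J$. Let $E_j$ be a maximal subset of $P$ whose points are at mutual distances greater than $r_j$. Then $E_0$ is a single point, every point of $P$ is within $r_j$ of $E_j$, and
\[
|E_j|\leq\min\{n,\ 2\ell/r_j\}.
\]
For each $j$ and each $y\in E_j$, choose a \emph{hub} uniformly at random in $X\cap B(y,r_j)$, all independently. For $j\geq1$, join the hub of $y\in E_j$ by a segment to the hub of a point of $E_{j-1}$ within $r_{j-1}$ of $y$, this point being fixed in advance. The segment lies in $D_{j,y}=X\cap B(y,4r_j)\subset Y$ and has length at most $5r_j$. Finally, join each point of $P$ to the hub of a point of $E_J$ within $r_J$ of it.

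These segments form a tree. Since $r_J\leq T^2\Delta$, its length is
\[
\lesssim\sum_{j=1}^Jr_j|E_j|+nr_J\lesssim L\ell .
\]
The integral of $\psi$ over the last $n$ segments is $O(nr_J/T)=O(1)$.

Consider the segment from the hub $z$ of $y\in E_j$ to the hub $z'$ of its parent. For fixed $\theta\in[0,1]$, the random point $(1-\theta)z+\theta z'$ has density $O(r_j^{-2})$. To see this, condition on the hub with the smaller coefficient and apply (G1) to the other. So the expected integral of $\psi$ over the segment is
\[
\lesssim\frac1{r_j}\int_{D_{j,y}}\psi\lesssim\Big(\int_{D_{j,y}}\psi^2\Big)^{1/2}.
\]
For fixed $j$, the sets $D_{j,y}$ have bounded overlap. By the Cauchy--Schwarz inequality, the sum of these expectations over $y\in E_j$ is $O\big((n\int_Y\psi^2)^{1/2}\big)$. There are $J=O(L)$ levels, so for some choice of the hubs the integral of $\psi$ over the tree satisfies the required bound. A path which traverses each segment of the tree twice has both stated properties.
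\end{proof}

\end{document}
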